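# Weak Interference Never Hurts Joint Decoding of Independently Chosen Binary Codes in MIMO Gaussian Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multiple-input multiple-output (MIMO) Gaussian channel with unit direct gains and equal noise levels, interference mixes the signals but also delivers extra power. For Gaussian inputs the balance can be negative, however weak the interference. We show that this does not happen for long binary codes that are drawn independently from permutation-invariant ensembles and decoded jointly. If the absolute row and column sums of the cross gains are small enough, the residual entropy per time step is asymptotically at most that of separate channels in which each user regains a fixed fraction of the power it leaks. The smallness condition does not depend on the codes, the noise level or the number of users. The supremum of the admissible fractions is $1-2\max_\gamma\gamma\,\mathrm{mmse}(\gamma)\approx0.041$, where mmse refers to one uniform bit. For the symmetric two-user channel we also find the leading shift of the thermodynamical transition, for linear codes whose entropy has a deterministic limit, and of the dynamical transition, for LDPC density evolution. The two shifts can have opposite signs.

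## 1. Introduction

The performance of a long error-correcting code is summarised by two noise levels. Below the *thermodynamical* transition the received signal leaves a vanishing entropy per bit. Below the *dynamical* transition an iterative decoder succeeds. For low-density parity-check (LDPC) codes on a single channel, both have been studied extensively [1].

Alamino and Saad [2] examined these transitions for several transmitters with independently chosen LDPC codes and joint decoding. In their symmetric interference channel, each of two receivers hears the other transmitter with amplitude $\epsilon$. Their numerical solution for a code of rate $1/4$ shows both transitions rising with $\epsilon$. We ask whether this is a feature of that code or a general law.

There is good reason to expect the former. With Gaussian inputs and signal-to-noise ratio $\gamma$, the channel carries
$$\tfrac12\ln\left[(1+\gamma)^2+2\gamma(1-\gamma)\epsilon^2+\gamma^2\epsilon^4\right]$$
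nats. Weak interference is therefore harmful when $\gamma>1$, that is, at rates above half a bit per user. The same effect occurs in Wyner's cellular model [3].

The usual tools for discrete inputs do not suggest otherwise. For weak symmetric intersymbol interference and $\gamma>1$, both the Shamai–Ozarow–Wyner bound [4] and the Shamai–Laroia approximation (see [5]) fall below the interference-free value. The "more capable" order of Körner and Marton [6] compares two channels for all codes at once, but it requires an inequality for every joint input law. Here that inequality fails for the uniform law on $\pm(1,-1)$. Multi-user threshold computations such as [7, 8] concern particular ensembles.

We show that, for the thermodynamical transition of independently chosen binary codes, there is a general law: weak interference never lowers it (Theorem 5). The dynamical transition obeys no such law (Theorem 9). The reason for the first fact is an inequality for the error covariance of an arbitrary binary vector in Gaussian noise (Lemma 4). It is carried over to long codes by a comparison theorem that needs only product input laws (Theorem 2).

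Several ideas are borrowed. Theorem 2 combines the letter-by-letter replacement familiar from the more capable order with the pinning method [9, 10]. The factor $1/2$ in Lemma 4 has the same origin as the threshold $1/2$ for box-constrained recovery of binary vectors [11]. The use of the "less noisy" order to bound iterative decoding follows Roozbehani and Polyanskiy [12].

Section 2 describes the model and section 3 develops the general tools. Sections 4, 5 and 6 treat a single transmitter, any number of transmitters, and the two-user interference channels. The longer calculations are in the appendix.

## 2. The Model

Each of $L$ transmitters sends a codeword $t_i\in\{\pm1\}^M$. At time $\mu$ the decoder observes
$$\mathbf r^\mu=S\,\mathbf t^\mu+\boldsymbol\nu^\mu,\qquad \mathbf t^\mu=(t_1^\mu,\dots,t_L^\mu)^T,$$
where $S$ is the interference matrix and the noise components are independent $\mathcal N(0,\sigma^2)$ variables. We write $\gamma=1/\sigma^2$ and use natural logarithms.

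The channel depends on $S$ and $\sigma$ only through $G=\gamma S^TS$. Two independent observations through $G$ and $G'$ are equivalent to one through $G+G'$.

Let $I_P(G)$ be the mutual information of one channel use with input law $P$. Let $\Phi$ be the posterior covariance matrix of the input, and put $\Gamma=\mathbb E\Phi$. For bounded inputs in any dimension [13, 14, 15],
$$dI_P=\tfrac12\operatorname{tr}(\Gamma\,dG),\qquad d\Gamma=-\mathbb E[\Phi\,dG\,\Phi].\tag{1}$$

A *code* is a probability law on $\{\pm1\}^M$ known to the decoder, usually the uniform law on a codebook. Given the codes, the $L$ codewords are independent. We call the codes **independently chosen** if they are drawn independently from ensembles that are each invariant under permutations of the $M$ positions. This covers the Gallager ensembles of [2]. It also covers arbitrary fixed codes, linear or not, followed by independent uniform interleavers.

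The residual entropy and the thermodynamical transition are
$$s_M(G)=\frac1M H(t_1,\dots,t_L\mid\mathbf r,\text{codes}),\qquad \sigma_c^2(S)=\sup\{\sigma^2:\ s_M(S^TS/\sigma^2)\to0\}.$$
For user $i$ alone on a channel of unit gain, we write $s_{M,i}(\gamma)$ and $\sigma_{c,i}^2$.

Two conventions differ from [2]. We omit the normalisation by $\sqrt2$, which in the symmetric channel only rescales $\sigma^2$. We also average over the transmitted bits, whereas the saddle point equations of [2] centre the received vector on $S(1,\dots,1)^T$. In the presence of interference the all-ones codewords are not typical.

For one uniform bit, the minimum mean-square error (mmse) is
$$m(\gamma)=e^{-\gamma/2}\,\mathbb E\operatorname{sech}(\sqrt\gamma z),\qquad z\sim\mathcal N(0,1).$$
Since $e^{-x^2/2}\le\operatorname{sech}x\le1$,
$$e^{-\gamma}\le\frac{e^{-\gamma/2}}{\sqrt{1+\gamma}}\le m(\gamma)\le e^{-\gamma/2}.\tag{2}$$
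The mmse is a concave and symmetric function of the prior, so a biased bit has mmse at most $m(\gamma)$. The constant that governs our results is
$$\kappa=\max_{\gamma>0}\gamma\,m(\gamma).$$

## 3. Replica Analysis

We first reduce the coded problem to one channel use with independent inputs. We then study that problem with two real replicas, so no analytic continuation is involved.

Fix $G$, $G'$ and $\gamma_1\ge0$ with $G,G'\succeq\gamma_1\mathrm{Id}$. Put $T=\lfloor\sqrt M\rfloor$ and $n=M-2T$. For $0\le k\le n$ and $0\le\theta\le T$, let $\mathcal F_{k,\theta}$ be generated by:

- the codes, and a *base* observation of every position through $\gamma_1\mathrm{Id}$;
- the exact values of $\mathbf t^\mu$ for $T<\mu\le T+\theta$;
- further observations of the last $n$ positions, $k$ of them through $G-\gamma_1\mathrm{Id}$ and the others through $G'-\gamma_1\mathrm{Id}$.

Call a position *free* if it has only its base observation. For independently chosen codes, we may permute the free positions of *one* user, in its code, codeword and base observation together. This changes neither the joint law nor the information in $\mathcal F_{k,\theta}$. We refer to it as the *free symmetry*.

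**Lemma 1.** *Let the codes be independently chosen, let $p_i$ be the law of $t_i^1$ given $\mathcal F_{k,\theta}$, and put $f(P)=I_P(G-\gamma_1\mathrm{Id})-I_P(G'-\gamma_1\mathrm{Id})$. With $k$ uniform on $\{0,\dots,n\}$ and $\theta$ uniform on $\{0,\dots,T-1\}$,*
$$s_M(G')-s_M(G)=\mathbb E f(p_1\otimes\cdots\otimes p_L)+o(1)$$
*as $M\to\infty$, uniformly in the ensembles and in $\gamma_1$.*

*Proof.* Let $H_\theta(a,b)$ be the residual entropy when $\theta$ positions are revealed, and $a$ and $b$ other positions have the two kinds of further observation. By permutation invariance only these counts matter. If $P$ is the law of $\mathbf t^1$ given $\mathcal F_{k,\theta}$, then observing position 1 in either way gives
$$H_\theta(k,n-k+1)-H_\theta(k+1,n-k)=\mathbb Ef(P).$$
The sum over $k$ is $H_\theta(0,n+1)-H_\theta(n+1,0)$. Changing what is known about at most $2T$ positions changes the entropy by at most $2TL\ln2$. Hence, after averaging over $k$ and $\theta$,
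$$s_M(G')-s_M(G)=\mathbb Ef(P)+O(TL/M).$$

It remains to replace $P$ by the product of its marginals. Fix $k$ and put $h_i(\theta)=H(t_i^1\mid\mathcal F_{k,\theta})$. Exchange the free positions $1$ and $T+\theta+1$ for users $1,\dots,i-1$ only. This gives
$$H(t_i^1\mid\mathcal F_{k,\theta},t^1_{<i})=H(t_i^1\mid\mathcal F_{k,\theta},t^{T+\theta+1}_{<i})\ge h_i(\theta+1).$$
By the chain rule, the mean relative entropy of $P$ with respect to $\otimes_ip_i$ is at most $\sum_i[h_i(\theta)-h_i(\theta+1)]$. Its average over $\theta$ is therefore at most $L\ln2/T$. Pinsker's inequality and the uniform continuity of $f$ in $(P,\gamma_1)$ finish the proof. ∎

**Theorem 2.** *For fixed $G,G'\succeq0$, the inequality $s_M(G)\le s_M(G')+o(1)$ holds for all independently chosen codes if and only if $I_P(G)\ge I_P(G')$ for every product law $P$ on $\{\pm1\}^L$.*

*Proof.* For sufficiency, take $\gamma_1=0$ in Lemma 1. For necessity, let each user send i.i.d. bits with the corresponding marginal of $P$. ∎

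By (1), we now need to control the off-diagonal entries of $\Gamma$.

**Lemma 3.** *For every $\kappa'>\kappa$ there is $\delta_0>0$, depending only on $\kappa'$, with the following property. Let $P$ be a product law on $\{\pm1\}^L$. Suppose that $G_{jj}\ge\gamma$ and $\sum_{k\ne j}|G_{jk}|\le\delta_0\gamma$ for all $j$. Then, for $i\ne j$,*
$$|\Gamma_{ij}|\le\sum_{\omega:i\to j}\Big(\min_{k\in\omega}\Gamma_{kk}\Big)\prod_{\{k,l\}\in\omega}\frac{\kappa'|G_{kl}|}{\gamma}.$$
*The sum is over self-avoiding paths, the minimum over their vertices and the product over their edges.*

*Proof.* By continuity we may assume that $P$ has full support. The posterior is an Ising model with couplings $-G_{kl}$ and some external fields. Draw two independent replicas $\tau,\tau'$ from it, and let $\Delta=\{k:\tau_k\ne\tau_k'\}$. Then
$$\Gamma_{ij}=2\,\mathbb E[\tau_i\tau_j\,1_{\{i,j\}\subset\Delta}],\qquad\Gamma_{kk}=2\,\mathbb P(k\in\Delta).$$

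Condition on the output, on $\Delta$, and on the common spins outside $\Delta$. On $\Delta$ we have $\tau'=-\tau$, so all fields cancel. What remains is a zero-field Ising model on $\Delta$ with couplings $-2G_{kl}$.

In any zero-field Ising model with couplings $J_{kl}$,
$$|\langle\tau_i\tau_j\rangle|\le\sum_{\omega:i\to j}\ \prod_{\{k,l\}\in\omega}\tanh|J_{kl}|.$$
This follows from Ginibre's comparison with the model of couplings $|J_{kl}|$ [16] and Fisher's path bound [17]. Therefore
$$|\Gamma_{ij}|\le2\sum_{\omega:i\to j}\mathbb P(\omega\subset\Delta)\prod_{\{k,l\}\in\omega}2|G_{kl}|.$$

Appendix A.1 shows that, for small $\delta_0$ and every $j$,
$$\mathbb P\big(j\in\Delta\mid(\tau_k,\tau'_k)_{k\ne j}\big)\le\frac{\kappa'}{2\gamma}.\tag{3}$$
For a path with $\ell$ edges and any vertex $k$ on it, apply (3) to the other $\ell$ vertices in turn. This gives $\mathbb P(\omega\subset\Delta)\le\frac12\Gamma_{kk}(\kappa'/2\gamma)^\ell$, and the lemma follows. ∎

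## 4. Single Transmitter

For general inputs, the eigenvalues of $\gamma\Gamma$ can all be close to one. For binary inputs this is impossible.

**Lemma 4.** *Let $t$ have any law on $\{\pm1\}^M$, let $y=\sqrt\gamma\,t+z$ with $z$ standard Gaussian, and let $\Gamma=\mathbb E\operatorname{Cov}(t\mid y)$. Then*
$$\gamma\operatorname{tr}\Gamma^2\le\tfrac12\operatorname{tr}\Gamma,$$
*with strict inequality unless $t$ is constant.*

*Proof.* Put $e=\mathbb E[t\mid y]-t$. Gaussian integration by parts gives $\mathbb E[ez^T]=\sqrt\gamma\,\Gamma$. The posterior mean lies in $[-1,1]^M$, so $e^\mu=-t^\mu|e^\mu|$.

Let $\xi=-t^\mu(\Gamma z)^\mu$. Since $z$ is independent of $t$, this is a centred Gaussian variable of variance $(\Gamma^2)_{\mu\mu}$. Thus
$$\sqrt\gamma\,(\Gamma^2)_{\mu\mu}=\mathbb E\big[|e^\mu|\,\xi\big]\le\mathbb E\big[|e^\mu|\,\xi_+\big]\le\sqrt{\Gamma_{\mu\mu}\cdot\tfrac12(\Gamma^2)_{\mu\mu}}.$$
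Hence $\gamma(\Gamma^2)_{\mu\mu}\le\frac12\Gamma_{\mu\mu}$, and we sum over $\mu$. If $t^\mu$ is not constant then $\Gamma_{\mu\mu}>0$. The Cauchy–Schwarz step is then strict, because $|e^\mu|$ is bounded and $\xi_+$ is not. ∎

For $M=1$ the lemma says that $\gamma m(\gamma)<1/2$. By (2) the maximum defining $\kappa$ is attained, so
$$\kappa<\tfrac12.$$
The number $1/\kappa$ also appears as a critical load for message-passing detection in large MIMO systems, where it has been computed as $2.0855$ [18]. This gives $\kappa\approx0.4795$. Our proofs do not use the numerical value.

## 5. Many Transmitters

Let $S=\mathrm{Id}+B$, where $B$ is an $L\times L$ matrix with zero diagonal. The power that user $i$ leaks to the other receivers is $b_i=\sum_jB_{ji}^2$.

**Theorem 5.** *For every $0\le c<1-2\kappa$ there is $\epsilon_0>0$, depending only on $c$, with the following property. Let $L$ and $\gamma$ be arbitrary, and suppose that every absolute row sum and column sum of $B$ is at most $\epsilon_0$. Then, for all independently chosen binary codes, as $M\to\infty$,*
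$$s_M(\gamma S^TS)\le\sum_{i=1}^Ls_{M,i}\big(\gamma(1+cb_i)\big)+o(1).$$
*In particular, $\sigma_c^2(S)\ge\min_i(1+cb_i)\,\sigma_{c,i}^2$. For $c>1-2\kappa$ no such $\epsilon_0$ exists.*

*Proof.* Choose $\kappa<\kappa'<(1-c)/2$. Take $\epsilon_0$ so small that $\delta=2\epsilon_0+\epsilon_0^2$ is less than $\min(\delta_0,1)$ and
$$\frac{\kappa'(2+\epsilon_0)^2}{1-\delta}\le2(1-c).\tag{4}$$

Let $Q$ be the off-diagonal part of $B+B^T+B^TB$. Its absolute row sums are at most $\delta$. For $0\le u\le1$ put
$$G(u)=\gamma\left[\operatorname{diag}\big(1+cb_i+(1-c)u^2b_i\big)+uQ\right].$$
This path runs from the separate channels to $\gamma S^TS$, and it satisfies the hypotheses of Lemma 3 throughout. For any product law $P$, (1) gives
$$\frac{dI_P}{du}=\frac\gamma2\Big[2(1-c)u\sum_ib_i\Gamma_{ii}+\sum_{i\ne j}Q_{ij}\Gamma_{ij}\Big].\tag{5}$$

For $x>0$ let $\Omega_x=\{k:\Gamma_{kk}>x\}$. Let $Q_x=(|Q_{kl}|)_{k,l\in\Omega_x}$, and let $B_x$ consist of the columns of $B$ indexed by $\Omega_x$. The minimum in Lemma 3 equals $\int_0^\infty1_{\omega\subset\Omega_x}\,dx$. The operator norm of $Q_x$ is at most $\delta$, so
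$$\sum_{i\ne j}|Q_{ij}\Gamma_{ij}|\le\int_0^\infty\sum_{\ell\ge1}(\kappa'u)^\ell\operatorname{tr}Q_x^{\ell+1}\,dx\le\frac{\kappa'u}{1-\delta}\int_0^\infty\|Q_x\|_F^2\,dx,$$
where $\|\cdot\|_F$ is the Frobenius norm.

The operator norm of $B$ is at most $\epsilon_0$, so $\|Q_x\|_F\le(2+\epsilon_0)\|B_x\|_F$. Moreover,
$$\int_0^\infty\|B_x\|_F^2\,dx=\sum_ib_i\Gamma_{ii}.$$
By (4), the derivative (5) is non-negative. Hence
$$I_P(\gamma S^TS)\ge I_P\big(\gamma\operatorname{diag}(1+cb_i)\big)\quad\text{for every product law }P,\tag{6}$$
and Theorem 2 applies. The last assertion is proved after Proposition 6. ∎

Inequality (6) has no error term and holds for every $L$. Taking $B$ circulant, it applies to intersymbol interference with main tap $1$ and finitely many other taps $h_k$ with $\sum|h_k|\le\epsilon_0$. At every noise level, the information rate of i.i.d. binary inputs is then at least that of a memoryless channel of signal-to-noise ratio $\gamma(1+c\sum h_k^2)$.

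## 6. Interference Channel

### 6.1. The Symmetric Interference Channel

Here $L=2$ and
$$S=\begin{pmatrix}1&\epsilon\\\epsilon&1\end{pmatrix},\qquad G=\gamma\begin{pmatrix}1+\epsilon^2&2\epsilon\\2\epsilon&1+\epsilon^2\end{pmatrix}.$$
We write $\sigma_c^2(\epsilon)$ for the transition. Theorem 5 gives $\sigma_c^2(\epsilon)\ge(1+c\epsilon^2)\sigma_c^2(0)$ for $\epsilon\le\epsilon_0$. Some smallness condition is needed, since at $\epsilon=1$ the inputs $(1,-1)$ and $(-1,1)$ are indistinguishable.

To leading order in $\epsilon$, the codes need not be random at all.

**Proposition 6.** *Fix $M$ and $\gamma$. Let $t_1,t_2\in\{\pm1\}^M$ be independent, with arbitrary laws, and not both constant. Then $\epsilon=0$ is a strict local minimum of $I(\epsilon)=I(t_1,t_2;\mathbf r)$.*

*Proof.* Apply (1) in dimension $2M$. At $\epsilon=0$ the matrix $\Phi$ is block diagonal, with independent blocks whose means we call $\Gamma_1$ and $\Gamma_2$. Hence $I'(0)=0$ and
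$$I''(0)=\gamma\left[\operatorname{tr}\Gamma_1+\operatorname{tr}\Gamma_2-4\gamma\operatorname{tr}\Gamma_1\Gamma_2\right].\tag{7}$$
Since $2\operatorname{tr}\Gamma_1\Gamma_2\le\operatorname{tr}\Gamma_1^2+\operatorname{tr}\Gamma_2^2$, Lemma 4 gives $I''(0)>0$. ∎

For uncoded uniform bits, (7) shows that interference lowers the entropy by $\gamma m(\gamma)[1-2\gamma m(\gamma)]\epsilon^2+o(\epsilon^2)$. The bound of Theorem 5 requires a decrease of $c\gamma m(\gamma)\epsilon^2+o(\epsilon^2)$. Choosing $\gamma m(\gamma)=\kappa$ shows that $c>1-2\kappa$ is impossible, which completes the proof of that theorem.

Codes that tolerate enough noise benefit at every level of interference.

**Proposition 7.** *For independently chosen codes with $\sigma_c^2(0)>2$, the ratio $(\sigma_c^2(\epsilon)-2)/(1+\epsilon^2)$ is non-decreasing on $0\le\epsilon\le1$.*

*Proof.* Fix $a>0$ and follow the curve $\sigma^2=2+a(1+\epsilon^2)$. Along it, the entries $g=(1+\epsilon^2)/\sigma^2$ and $J=2\epsilon/\sigma^2$ of $G$ satisfy $g'=4\epsilon/\sigma^4$ and $J'\le2/\sigma^2$.

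For a product prior, the posterior mean of one bit given the other has the form $\tanh(h-J\tau_i)$. Therefore $-J\Gamma_{ii}\le\Gamma_{12}\le0$ for $i=1,2$, and
$$\frac{dI_P}{d\epsilon}=\frac{g'}2(\Gamma_{11}+\Gamma_{22})+J'\Gamma_{12}\ge\Big(\frac{g'}2-\frac J{\sigma^2}\Big)(\Gamma_{11}+\Gamma_{22})=0.$$
By Theorem 2, once the entropy vanishes on such a curve, it vanishes at all larger $\epsilon$ on that curve. ∎

The single-user value $\sigma_c^2\approx2.24$ computed in [2] lies in this range, which accounts for the monotone thermodynamical curve found there.

We now find the exact initial shifts. Let both users draw from the same ensemble. We call it *self-averaging* if, for every $\gamma$, the single-user residual entropy per bit of the drawn code converges in probability to a constant $s(\gamma)$. The entropy of Gallager ensembles concentrates [1], so they have this property at least along a subsequence of lengths. By (1), $s$ is convex, non-increasing and $\frac12$-Lipschitz. With $\gamma_c=1/\sigma_c^2(0)$, define
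$$m_c=-2s'(\gamma_c-),$$
the jump of the mean-square error per bit at the transition.

**Theorem 8.** *Let two linear codes be independently chosen from one self-averaging ensemble with $0<\sigma_c^2(0)<\infty$. Then*
$$\sigma_c^2(\epsilon)=\sigma_c^2(0)+\left[\sigma_c^2(0)-2m_c\right]\epsilon^2+o(\epsilon^2).$$

The proof is in appendix A.2. Since $m_c\le m(\gamma_c)$, the coefficient is at least $(1-2\kappa)\sigma_c^2(0)$. Random linear codes have $m_c=m(\gamma_c)$, so they attain this value at one rate.

We define the dynamical transition by density evolution [1, 7], for an LDPC ensemble with check degree $K$ and bounded bit degrees. Messages are regarded as symmetric binary-input channels, with the following notation.

- $N_g$ is the Gaussian channel of signal-to-noise ratio $g$.
- $U\otimes V$ observes the same bit through both $U$ and $V$.
- $\mathcal E(U)$ is the mmse of a uniform bit observed through $U$.
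- $\lambda(U)$ is the mixture of $U^{\otimes(d-1)}$ over the bit degree $d$ seen from an edge, and $\Lambda(U)$ is the mixture of $U^{\otimes d}$ over the degree of a uniform bit. The degree is revealed.
- $\rho(U)$ splits its input into $K-1$ uniform bits with that product and observes each through $U$.
- $W[V]$ is the channel from $t_1$ to $(r_1,r_2,V(t_2))$ in one time step, with $t_2$ uniform.

Starting from a useless channel $\hat\pi_0$, the check-to-bit messages evolve by
$$\hat\pi_{n+1}=\rho\big(W[\Lambda(\hat\pi_n)]\otimes\lambda(\hat\pi_n)\big).\tag{8}$$
The transition $\sigma_d^2(\epsilon)$ is the supremum of the $\sigma^2$ for which $\mathcal E(\hat\pi_n)\to0$. At $\epsilon=0$ we have $W[V]=N_\gamma$, and we write $\hat\pi_n(\gamma)$ for the iterates. With $\gamma_d=1/\sigma_d^2(0)$, put
$$m_d=\lim_{\gamma\uparrow\gamma_d}\lim_{n\to\infty}\mathcal E\big(N_\gamma\otimes\Lambda(\hat\pi_n(\gamma))\big).$$
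Both limits are non-increasing. Thus $m_d$ is the error at which the single-user decoder stalls.

**Theorem 9.** *If both users employ one such ensemble with $0<\sigma_d^2(0)<\infty$, then*
$$\sigma_d^2(\epsilon)=\sigma_d^2(0)+\left[\sigma_d^2(0)-4m_d\right]\epsilon^2+o(\epsilon^2).$$
*There are irregular ensembles, of design rate arbitrarily close to $1/4$, for which the coefficient is negative. For these, weak interference lowers the dynamical transition and raises the thermodynamical one.*

The proof is in appendices A.3 and A.4. The factors 2 and 4 have a simple interpretation. The entropy contains the interaction between the users once, so they share its cost. In iterative decoding, each user faces the full interference of the other.

### 6.2. The Asymmetric Interference Channel

For $S=\begin{pmatrix}1&\epsilon\\0&1\end{pmatrix}$ the first user leaks no power, and Theorem 5 promises it no gain. None is available. Given $t_2$, that user sees a channel of unit gain, while $r_2$ is a channel of unit gain for $t_2$. The chain rule gives
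$$s_{M,1}(\gamma)\le s_M(\gamma S^TS)\le s_{M,1}(\gamma)+s_{M,2}(\gamma).$$
For identical ensembles, the thermodynamical transition therefore does not depend on $\epsilon$.

## 7. Conclusions

The rise of the thermodynamical transition seen in [2] is, for weak interference, a property of all independently chosen binary codes under joint decoding. It has no counterpart for Gaussian inputs at high rates. It comes from the fact that the error in estimating a bit has a known sign once the bit is given. The rise of the dynamical transition depends on the code: to leading order it occurs exactly when $\sigma_d^2(0)>4m_d$.

Two questions remain open. We have not determined the largest admissible $\epsilon_0$. Also, for fixed codes without interleaving, Proposition 6 gives a range of $\epsilon$ that may depend on the codes and the noise level, and we do not know whether a universal range exists.

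## References

1. T. Richardson and R. Urbanke, *Modern Coding Theory*, Cambridge University Press (2008).
2. R. C. Alamino and D. Saad, Statistical mechanics analysis of LDPC coding in MIMO Gaussian channels, arXiv:0705.1644.
3. A. D. Wyner, Shannon-theoretic approach to a Gaussian cellular multiple-access channel, *IEEE Trans. Inf. Theory* **40** (1994).
4. S. Shamai, L. H. Ozarow and A. D. Wyner, Information rates for a discrete-time Gaussian channel with intersymbol interference and stationary inputs, *IEEE Trans. Inf. Theory* **37** (1991).
5. Y. Carmon and S. Shamai, Lower bounds and approximations for the information rate of the ISI channel, arXiv:1401.1480.
6. J. Körner and K. Marton, Comparison of two noisy channels, in *Topics in Information Theory*, North-Holland (1977).
7. A. Yedla, P. S. Nguyen, H. D. Pfister and K. R. Narayanan, Universal codes for the Gaussian MAC via spatial coupling, *Proc. Allerton Conference* (2011).
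8. S. Sharifi, A. K. Tanc and T. M. Duman, On LDPC codes for Gaussian interference channels, arXiv:1405.6249.
9. A. Montanari, Estimating random variables from random sparse observations, *Eur. Trans. Telecommun.* **19** (2008).
10. P. Raghavendra and N. Tan, Approximating CSPs with global cardinality constraints using SDP hierarchies, *Proc. SODA* (2012).
11. D. L. Donoho and J. Tanner, Counting the faces of randomly-projected hypercubes and orthants, with applications, *Discrete Comput. Geom.* **43** (2010).
12. H. Roozbehani and Y. Polyanskiy, Low density majority codes and the problem of graceful degradation, arXiv:1911.12263.
13. D. Guo, S. Shamai and S. Verdú, Mutual information and minimum mean-square error in Gaussian channels, arXiv:cs/0412108.
14. D. P. Palomar and S. Verdú, Gradient of mutual information in linear vector Gaussian channels, *IEEE Trans. Inf. Theory* **52** (2006).
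15. M. Payaró and D. P. Palomar, Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels, arXiv:0903.1945.
16. J. Ginibre, General formulation of Griffiths' inequalities, *Commun. Math. Phys.* **16** (1970).
17. M. E. Fisher, Critical temperatures of anisotropic Ising lattices. II. General upper bounds, *Phys. Rev.* **162** (1967).
18. C. Jeon, R. Ghods, A. Maleki and C. Studer, Optimality of large MIMO detection via approximate message passing, arXiv:1510.06095.
19. G. Pisier, Probabilistic methods in the geometry of Banach spaces, *Lecture Notes in Math.* **1206** (1986).
20. M. van Dijk, On a special class of broadcast channels with confidential messages, *IEEE Trans. Inf. Theory* **43** (1997).
21. Y. Polyanskiy and Y. Wu, Strong data-processing inequalities for channels and Bayesian networks, in *Convexity and Concentration*, Springer (2017).

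## Appendix A. Calculations

### A.1. Disagreement of Two Replicas

We prove (3). Write $\delta=\delta_0<1$. Represent the channel as $y=\sum_kt_k\mathbf s_k+z$, where the vectors $\mathbf s_k$ have Gram matrix $G$.

Put $a=\sqrt{G_{jj}}$. Split $y$ into its coordinate $x$ along $\mathbf s_j$ and the orthogonal part $y_\perp$, which does not involve $t_j$. The other bits shift $x$ by at most $\delta\gamma/a\le\delta a$.

Let $\phi$ be the standard Gaussian density, $p$ the prior of $t_j$, and $q(x)=\sum_\tau p(\tau)\phi(x-a\tau)$. Condition on $y_\perp$ and on both replicas away from $j$. The density of $(\tau_j,\tau_j',x)$ is then proportional to
$$\frac{p(\tau_j)\,p(\tau_j')\,\phi(x-a\tau_j-u)\,\phi(x-a\tau_j'-u')}{\int q(x-v)\,\nu(dv)},$$
where $|u|,|u'|\le\delta a$ and $\nu$ is a probability law on $[-\delta a,\delta a]$.

With all shifts zero, this is the two-replica law $\mathbb P_0$ of a single bit. Under it, $x$ has density $q$ and $\mathbb P_0(\tau_j\ne\tau_j')\le m(a^2)/2$.

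Each shift changes the logarithm of a Gaussian factor by at most $\delta a(|x|+2a)$. The displayed expression is therefore within a factor $e^{\pm\delta R}$ of the density of $\mathbb P_0$, where $R=3a(|x|+2a)$. Under $\mathbb P_0$ we have $|x|\le a+|z|$ for a standard Gaussian $z$, so $\mathbb E_0e^R\le2e^{27a^2/2}$.

Hölder's inequality in the numerator and Jensen's inequality in the denominator bound the conditional probability of disagreement by
$$\frac{\mathbb E_0[1_{\tau_j\ne\tau_j'}e^{\delta R}]}{\mathbb E_0e^{-\delta R}}\le\Big(\frac{m(a^2)}2\Big)^{1-\delta}\big(\mathbb E_0e^R\big)^{2\delta}\le\frac{m(a^2)}2\big(8e^{28a^2}\big)^\delta.$$
The last step uses the lower bound in (2). By the upper bound in (2),
$$8^\delta\sup_{g>0}\,g\,m(g)\,e^{28\delta g}\to\kappa\qquad\text{as }\delta\to0.$$
For small $\delta$ the probability is thus at most $\kappa'/(2a^2)\le\kappa'/(2\gamma)$. Averaging over $y_\perp$ proves (3).

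### A.2. The Thermodynamical Transition

Fix $0<\eta<\min(1,\gamma_c)/3$ and put
$$\bar m=\frac2\eta\left[s(\gamma_c-3\eta)-s(\gamma_c-2\eta)\right]\in[0,1].$$
By convexity, $\bar m\to m_c$ as $\eta\to0$. Below, $o(1)$ refers to $M\to\infty$.

**Step 1: the single-user error.** Consider one user at signal-to-noise ratio $\gamma_1$, with posterior mean $\hat t$, and put $F=|\hat t-t|^2/M$. By (1) and $0\le\operatorname{tr}\Phi\le M$, we can choose $\gamma_1=\gamma_1(M)$ in $[\gamma_c-2\eta,\gamma_c-\eta]$ with $\mathbb E\operatorname{tr}\Phi^2\le M/\eta$.

The gradient of $F$ in the standard Gaussian noise is $2\sqrt{\gamma_1}\,\Phi(\hat t-t)/M$. Given the code and the output, $|\Phi(\hat t-t)|^2$ has mean $\operatorname{tr}\Phi^3\le(\operatorname{tr}\Phi^2)^{3/2}$. We apply Pisier's inequality $\mathbb E|F-\mathbb EF|\le\sqrt{\pi/2}\,\mathbb E|\nabla F|$ [19] to the noise alone, and then average. This gives
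$$\mathbb E\big|F-\mathbb E[F\mid\text{code},t]\big|=O(M^{-1/4}).$$

For a linear code, $\mathbb E[F\mid\text{code},t]$ does not depend on $t$, so it is the mmse per bit of that code. By (1) it is at most the quotient defining $\bar m$, formed with the entropy of that code. Self-averaging now gives $\mathbb E(F-\bar m)_+\to0$.

**Step 2: the free positions.** Use this $\gamma_1$ in the construction of section 3. Let $v_i$ be the variance of $p_i$, and let $V_i$ be the average of $\operatorname{Var}(t_i^\mu\mid\mathcal F_{k,\theta})$ over $\mu\le T$. The free symmetry gives $\mathbb Ev_i=\mathbb EV_i$ and $\mathbb Ev_1v_2=\mathbb EV_1V_2$.

The estimate $\hat t_i$ formed from the base observation is $\mathcal F_{k,\theta}$-measurable. Hence $V_i$ is at most the conditional mean of its average squared error on the first $T$ positions. The $M$ squared errors are bounded and exchangeable, so this average differs from $F$ by $O(T^{-1/2})$ in $L^1$. Thus $\mathbb E(V_i-\bar m)_+\to0$.

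It follows that $\mathbb E(\bar m-V_1)(\bar m-V_2)\ge-o(1)$ and $\mathbb EV_1V_2\le\bar m\,\mathbb EV_i+o(1)$. With $w=\mathbb E(v_1+v_2)\le2$, we obtain
$$\bar mw-\bar m^2-o(1)\le\mathbb Ev_1v_2\le\tfrac12\bar mw+o(1).\tag{9}$$

**Step 3: a weak observation.** Observe two independent bits, of variances $v_1$ and $v_2$, through a matrix with diagonal entries $g$ and off-diagonal entries $J$, where $0\le J\le g\le3\eta$. The posterior probabilities $p_{\pm\pm}$ differ from the prior ones by factors $\exp O(\sqrt\eta(1+|z|))$.

The posterior covariance is $4p_{+-}p_{-+}(e^{-4J}-1)$, and the prior value of $p_{+-}p_{-+}$ is $v_1v_2/16$. Consequently, with absolute implied constants,
$$\Gamma_{ii}=v_i\big(1+O(\sqrt\eta)\big),\qquad\Gamma_{12}=-Jv_1v_2\big(1+O(\sqrt\eta)\big).$$

Now fix $x\in\mathbb R$ and $\ell\in[0,1]$. Set $\gamma=\gamma_c(1+x\epsilon^2)$, $J=2\gamma\epsilon$ and $G'=\gamma'\mathrm{Id}$, where
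$$\gamma'=\gamma(1+\epsilon^2)-\ell J^2=\gamma_c\left[1+(x+1-4\ell\gamma_c)\epsilon^2+O(\epsilon^4)\right].$$
For small $\epsilon$, the estimates above apply between $G'-\gamma_1\mathrm{Id}$ and $G-\gamma_1\mathrm{Id}$. Integrate (1), first in the diagonal entries and then in $J$. Lemma 1 gives
$$2s(\gamma')-s_M(G)=\frac{J^2}2\left[\ell w-\mathbb Ev_1v_2+O(\sqrt\eta)\,w\right]+o(1).\tag{10}$$

**Step 4: the two sides.** Suppose that $x>2\gamma_cm_c-1$. Choose $\ell>m_c/2$ with $4\ell\gamma_c<x+1$, and then choose $\eta$ small. By (9), the bracket in (10) is at least $-o(1)$. For small $\epsilon$ we have $\gamma'>\gamma_c$, so $s_M(G)\to0$.

Suppose that $x<2\gamma_cm_c-1$ and $m_c>0$. Take $\ell=\bar m$. By (9), the bracket is at most $\bar m^2+O(\sqrt\eta)+o(1)$. Convexity gives $2s(\gamma')\ge m_c(\gamma_c-\gamma')$. Hence
$$\liminf_Ms_M(G)\ge\gamma_c\epsilon^2\left[m_c(4\gamma_c\bar m-x-1)-2\gamma_c\bar m^2-O(\sqrt\eta)\right]-O(\epsilon^4).$$
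As $\eta\to0$, this bracket tends to $m_c(2\gamma_cm_c-1-x)>0$. So the entropy stays positive for small $\epsilon$.

If instead $m_c=0$, then $x<-1$. Revealing $t_2$ gives $\liminf s_M(G)\ge s(\gamma(1+\epsilon^2))>0$ for small $\epsilon$.

Since $s_M$ is monotone in $\gamma$, the transition lies at $\gamma=\gamma_c[1+(2\gamma_cm_c-1)\epsilon^2+o(\epsilon^2)]$. Inverting proves Theorem 8.

### A.3. The Dynamical Transition

Write $U\succeq V$ if $U$ is less noisy than $V$ [6]. This holds exactly when the difference of their mutual informations is concave in the input law [20]. For binary inputs with output densities $U_\pm$, it is therefore equivalent to
$$\mathcal J_p(U)\ge\mathcal J_p(V)\ \text{ for all }0<p<1,\qquad\mathcal J_p(U)=\int\frac{(U_+-U_-)^2}{pU_++(1-p)U_-}.$$
The order is preserved by processing the input, by revealed mixtures, and by parallel use of channels [21]. It is thus preserved by $\otimes$, $\lambda$, $\Lambda$ and $\rho$. Also, $\mathcal E=1-\mathcal J_{1/2}/4$ reverses it.

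We claim that, for $\gamma$ near $\gamma_d$, small $\epsilon$ and every $V$,
$$N_{g+A\epsilon^3}\succeq W[V]\succeq N_{g-A\epsilon^3},\qquad g=\gamma(1+\epsilon^2)-4\gamma^2\epsilon^2\,\mathcal E(N_\gamma\otimes V),\tag{11}$$
with a constant $A$ independent of $\gamma$, $\epsilon$ and $V$.

Put $a^2=\gamma(1+\epsilon^2)$ and $\alpha=2\gamma\epsilon/a$. Rotating the output gives $W[V]=N_{a^2-\alpha^2}\otimes U$, where $U$ outputs $\alpha t_1+at_2+z$ together with $V(t_2)$.

Given $V(t_2)$, the variable $at_2+z$ has a density $q$ that is a mixture of $\phi(\cdot\pm a)$. Uniformly in the mixture weights, $q$ has Gaussian tails, $(\ln q)'$ grows at most linearly, and $(\ln q)''$ is bounded. The last quantity equals $-1$ plus $a^2$ times the posterior variance of $t_2$. Expanding $U_\pm=q(\cdot\mp\alpha)$ gives, uniformly in $p$ and $V$,
$$\mathcal J_p(U)=4\alpha^2\,\mathbb E\!\int\frac{q'^2}q+O(\alpha^3)=4\alpha^2\left[1-a^2\mathcal E(N_{a^2}\otimes V)\right]+O(\alpha^3).$$
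The same expansion with $a=0$ gives $\mathcal J_p(N_h)=4h+O(h^{3/2})$.

The bracket is at least $1-\kappa$. So $U$ lies between the channels $N_{h\pm O(\epsilon^3)}$, where $h$ is $\alpha^2$ times the bracket. By (1), $\mathcal E(N_h\otimes V)$ is 1-Lipschitz in $h$, and (11) follows.

Now put $\gamma=\gamma_d(1+x\epsilon^2)$, so that
$$g=\gamma_d\left[1+\big(x+1-4\gamma_d\,\mathcal E(N_\gamma\otimes V)\big)\epsilon^2+O(\epsilon^4)\right].$$

*Success.* Suppose that $x+1>4\gamma_d(m_d+\eta)$ for some $\eta>0$. Choose $\gamma_1<\gamma_d$ and $n_0$ with
$$\mathcal E\big(N_{\gamma_1}\otimes\Lambda(\hat\pi_{n_0}(\gamma_1))\big)<m_d+\eta.$$
For small $\epsilon$ we have $\gamma\ge\gamma_1$ and $W[V]\succeq N_{\gamma_1}$ for all $V$. By induction, $\hat\pi_n\succeq\hat\pi_n(\gamma_1)$. Then (11) gives $W[\Lambda(\hat\pi_n)]\succeq N_{\gamma_2}$ for some $\gamma_2>\gamma_d$ and all $n\ge n_0$. Hence $\hat\pi_{n_0+n}\succeq\hat\pi_n(\gamma_2)$, and $\mathcal E(\hat\pi_n)\to0$.

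*Failure.* Suppose that $x+1<4\gamma_d(m_d-\eta)$ for some $\eta>0$. Put
$$\gamma_3=\gamma_d\left[1+\big(x+1-4\gamma_d(m_d-\eta)\big)\epsilon^2\right]<\gamma_d.$$
If $\hat\pi_n(\gamma_3)\succeq\hat\pi_n$, then for small $\epsilon$, independently of $n$,
$$\mathcal E\big(N_\gamma\otimes\Lambda(\hat\pi_n)\big)\ge m_d-|\gamma-\gamma_3|\ge m_d-\eta/2.$$
By (11), $N_{\gamma_3}\succeq W[\Lambda(\hat\pi_n)]$, so the comparison persists at step $n+1$. It holds at $n=0$, and therefore $\mathcal E(\hat\pi_n)$ does not tend to zero.

Success of (8) is monotone in $\gamma$, because adding noise degrades every channel in the recursion. The transition therefore lies at $x=4\gamma_dm_d-1+o(1)$ as $\epsilon\to0$. This proves the formula in Theorem 9.

### A.4. An Ensemble with Opposite Shifts

Let a fraction $4/K$ of the edges end on bits of degree 3, and the rest on bits of degree $D=\lceil(1-m(3))^{-K}\rceil$. Assign the degrees to the positions at random. As $K\to\infty$, the design rate tends to $1/4$ and the fraction of bits of degree 3 tends to one.

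Put $y_n=1-\mathcal E(\hat\pi_n(\gamma))$ and $x_n=\mathcal E(N_\gamma\otimes\lambda(\hat\pi_n(\gamma)))$. Then $y_{n+1}=(1-x_n)^{K-1}$. We use the bounds
$$m(\gamma)(1-y_n)^d\le\mathcal E\big(N_\gamma\otimes\hat\pi_n(\gamma)^{\otimes d}\big)\le e^{-\gamma/2}(1-y_n)^{d/2}.\tag{12}$$
To prove them, let $u$ and $v$ be independent copies of the posterior means of symmetric channels $U$ and $V$. Then
$$\mathcal E(U\otimes V)=\mathbb E\frac{(1-u^2)(1-v^2)}{1+uv}\ge\mathbb E(1-u^2)(1-v^2)(1-uv)=\mathcal E(U)\,\mathcal E(V),$$
which gives the lower bound. For the upper bound, the Bhattacharyya parameter $\mathbb E\sqrt{1-u^2}$ is multiplicative under $\otimes$, lies between $\mathcal E$ and $\sqrt{\mathcal E}$, and equals $e^{-\gamma/2}$ for $N_\gamma$.

For large $K$, three facts follow.

1. If $\gamma\ge2.9$ and $y_n\ge K/D$ for some $n$, decoding succeeds. Indeed, from then on,
$$1-y_{n+1}\le Kx_n\le\left[4e^{-1.45}+K(1-K/D)^{(D-3)/2}\right](1-y_n)\le0.99\,(1-y_n).$$
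2. For fixed $\gamma>3$, decoding succeeds, because $y_1=(1-m(\gamma))^{K-1}\ge K/D$.
3. For fixed $\gamma<3$, decoding fails. If $y_n\le1/(KD)$, then (12) gives $x_n\ge m(\gamma)(1-1/K)$, and so $y_{n+1}\le1/(KD)$.

Thus $\gamma_d\to3$ as $K\to\infty$. By the first fact, $y_n<K/D$ for all $n$ whenever $2.9\le\gamma<\gamma_d$. Applying (12) to the bits of degree 3, and then (2), we find
$$\liminf_{K\to\infty}4m_d\ge4m(3)\ge2e^{-3/2}>\tfrac13=\lim_{K\to\infty}\sigma_d^2(0).$$
So weak interference lowers the dynamical transition when $K$ is large.

The single-user thermodynamical transition of this ensemble is at least $\sigma_d^2(0)>0$ [1], and it is finite because the rate is positive. By Theorem 5, weak interference strictly raises it. This completes the proof of Theorem 9.
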